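\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,algorithm,algorithmic}
\usepackage[sort&compress]{natbib}
\usepackage{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Viid}{V^{\mathrm{iid}}_T}
\newcommand{\Vrnd}{V^{\mathrm{rnd}}_T}
\newcommand{\Vadv}{V^{\mathrm{adv}}_T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}

\floatstyle{ruled}
\newfloat{protocol}{htbp}{lop}
\floatname{protocol}{Protocol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Stochastic and Adversarial Probability Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the classical problems of parametric online prediction, adversarial data and i.i.d.\ data from an unknown distribution lead to the same leading term of the minimax regret. We determine how far this coincidence extends for smooth Bregman losses and generalized linear experts whose forecasts stay away from the boundary. It always holds for scalar outcomes, in particular for two classes. For three classes and the Brier loss, the ratio of the two leading terms can be arbitrarily large. The part of the ratio due to adversarial signals is at most the number $k$ of linear forms used by an expert, whatever the number of parameters, and it can be arbitrarily close to $k/2$. With an operator-valued kernel, adversarial signals can raise the regret from $O(\ln^2T)$ to order $\sqrt T$. Our main tool is a formula for the minimax regret on every sequence of signals, accurate to $O(\ln\ln T)$, together with an algorithm attaining it.
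\end{abstract}

\section{Introduction}
Online prediction gives guarantees that hold for all data sequences (see \citealp{CesaBianchi2006}). For smooth parametric classes of experts this robustness often seems to be free. Under the logarithmic loss, $n$ parameters cost $\frac n2\ln T$ over $T$ steps, both for stochastic data \citep{Clarke1990} and in the worst case \citep{Rissanen1996}. For one-dimensional linear regression, the worst-case bound of \citet{Vovk1998,Vovk2001} is asymptotically matched by a stochastic strategy of Reality. Vovk drew attention to this phenomenon, and \citet{Abernethy2009} took his remark as the starting point of their search for an explicit link between the two settings.

Is the coincidence a general law of smooth parametric prediction, and if not, how much can an adversary gain? As far as we know, this question has remained open. In both settings the regret is of order $\ln T$, so an answer requires control of the leading coefficients. General bounds based on mixability or on covering numbers do not provide it.

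Our approach is related to the work of \citet{Zhdanov2010} on the multi-class Brier game. They put Gaussian weights on linear experts, which makes the cost of a step quadratic in the outcome. Since differences of losses are affine in the outcome, a prediction can then be computed from the values of this cost at the vertices of the simplex. They also found that treating the components separately gives an asymptotically better bound than mixing them jointly. This suggests that a single learning rate does not describe a multi-dimensional game. We also use a quadratic cost and an affine correction, but without the learning rate: each step is charged the concave envelope of its cost. This charge turns out to be the right one for every smooth Bregman loss and every sequence of signals (Theorem~\ref{thm:sequence}).

We use this result to compare three games. In the first the data are i.i.d. In the second the signals are i.i.d.\ and the outcomes are adversarial. In the third everything is adversarial. For scalar outcomes the three games have the same leading term, which we give explicitly (Theorem~\ref{thm:scalar}). In more dimensions they all differ. Adversarial outcomes can multiply the leading term by an arbitrarily large factor, already with three classes and one parameter (Theorem~\ref{thm:three}). Adversarial signals multiply it by at most the number of linear forms used by an expert, and this is tight up to a factor of~$2$ (Theorem~\ref{thm:order}). Both separations occur in the Brier game with linear experts.

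Section~\ref{sec:frame} defines the games. The algorithm is derived in Section~\ref{sec:alg}, and Section~\ref{sec:bounds} proves matching bounds for a given sequence of signals. The games are compared in Section~\ref{sec:compare}. Section~\ref{sec:kernel} shows that with kernels they differ even in the order of growth. Section~\ref{sec:discussion} relates the results to earlier work and says what is left open.

\section{Framework}\label{sec:frame}
The outcome space $\Omega$ is a compact subset of $\R^d$, the decision space is $\R^d$, and the loss is
\[
 \lambda(y,\gamma)=\psi(\gamma)-y'\gamma
\]
for a convex function $\psi$. A prime denotes transposition. Terms depending only on $y$ do not affect the regret and may be added freely. This is the canonical form of a Bregman loss, or proper scoring rule, and the decision $\gamma$ forecasts the mean outcome $\nabla\psi(\gamma)$.

For classification with $d+1$ classes, $\Omega$ is the set of vertices of a simplex. For example, identify the hyperplane containing the probability simplex of $\R^{d+1}$ isometrically with $\R^d$, and take $\psi(\gamma)=|\gamma|^2/2$. The loss is then $|y-\gamma|^2/2$, and we call this the Brier game. The logarithmic loss corresponds to $\psi(\gamma)=\ln(1+\sum_ie^{\gamma_i})$, with $\Omega$ consisting of $0$ and the coordinate vectors.

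Signals belong to a compact set $\X$ of $k\times n$ matrices. The game follows Protocol~\ref{prot}.

\begin{protocol}[h]
\caption{Forecasting with signals}\label{prot}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE Reality reveals $x_t\in\X$.
\STATE Learner chooses $\gamma_t\in\R^d$.
\STATE Reality reveals $y_t\in\Omega$, and Learner loses $\lambda(y_t,\gamma_t)$.
\ENDFOR
\end{algorithmic}
\end{protocol}

The experts are indexed by a compact convex set $\Theta\subset\R^n$ with nonempty interior. Expert $\theta$ predicts $f(x_t\theta)$, where $f:\R^k\to\R^d$ is a fixed link. We call the experts linear if $f$ is affine. Let $F(a)$ be the Jacobian of $f$ at $a$, and put
\[
 \mu(a)=\nabla\psi(f(a)),\qquad H(a)=F(a)'\,\nabla^2\psi(f(a))\,F(a).
\]
Let $\AAA=\{x\theta:x\in\X,\theta\in\Theta\}$. Until Section~\ref{sec:kernel} we assume the following.
\begin{enumerate}
\item[(A1)] The maps $\psi$ and $f$ are three times continuously differentiable, $\nabla^2\psi$ is positive definite, and $F$ has rank $k$ everywhere.
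\item[(A2)] For every $a\in\AAA$ the point $\mu(a)$ is interior to $\conv\Omega$.
\end{enumerate}
In classification, (A2) says that the experts give positive probability to each class. Nothing is assumed about the ranks of the signals.

Let $L_T$ and $L_T(\theta)$ be the cumulative losses of Learner and of expert $\theta$. The regret is $R_T=L_T-\min_{\theta\in\Theta}L_T(\theta)$. The values of our three games are
\begin{align*}
 \Viid&=\inf\ \sup_{\nu}\ \E_{(x_t,y_t)\sim\nu}\,R_T,\\
 \Vrnd&=\inf\ \sup_{\nu}\ \E_{x_t\sim\nu}\sup_{y_1,\dots,y_T}R_T,\\
 \Vadv&=\inf\ \sup_{x_1,y_1,\dots,x_T,y_T}R_T.
\end{align*}
The infima are over Learner's strategies, the draws are independent, and Learner does not know $\nu$. Clearly $\Viid\le\Vrnd\le\Vadv$. To avoid questions of measurability we take distributions of signals and outcomes to be finitely supported; no bound depends on the size of the support.

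We assume $T\ge3$. The letter $C$ denotes positive constants that depend only on $\Omega,\psi,f,\X,\Theta$ and may change from one occurrence to the next. By compactness, $C^{-1}I\preceq H(a)\preceq CI$ on $\AAA$. There is also a $\rho>0$ such that $\conv\Omega$ contains the closed ball of radius $\rho$ about $\mu(a)$ for every $a\in\AAA$.

\section{Derivation of the algorithm}\label{sec:alg}
We start by comparing two experts $w$ and $\theta$ on a signal $x$. Put $a=xw$, $z=x(\theta-w)$, $\xi=y-\mu(a)$, and $g=f(a+z)-f(a)-F(a)z$. Then $|g|\le C|z|^2$, and Taylor's formula for $\psi$ gives
\begin{equation}\label{eq:taylor}
 \lambda(y,f(x\theta))-\lambda(y,f(xw))
 =-\xi'F(a)z-\xi'g+\tfrac12z'H(a)z+O(|z|^3).
\end{equation}
The first and third terms are those of a Brier game with linear experts, and they can be tracked by Gaussian weights. Updating the centre of these weights has a cost that is quadratic in $\xi$. We first show how to pay it.

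\subsection{Substitution function}
Let $\PPP(a)$ be the set of distributions on $\Omega$ with mean $\mu(a)$. For $P\in\PPP(a)$ and a $k\times k$ matrix $S\succeq0$ define
\[
 J_P(a)=F(a)'\Cov_P(y)F(a),\qquad q(a,S)=\max_{P\in\PPP(a)}\tr\bigl(SJ_P(a)\bigr).
\]
The maximum is attained because the possible first and second moments form a compact set. As a function of $S$, $q$ is increasing, positively homogeneous and subadditive, and $0\le q(a,S)\le C\tr S$.

\begin{lemma}\label{lem:subst}
Let $a,\tilde a\in\AAA$ and $S\succeq0$.
\begin{enumerate}
\item[(a)] There is $u\in\R^d$ with $|u|\le C\tr S$ such that, for all $y\in\Omega$ and $\xi=y-\mu(a)$,
\[
 \tfrac12\xi'F(a)SF(a)'\xi-u'\xi\le\tfrac12q(a,S).
\]
\item[(b)] $|q(a,S)-q(\tilde a,S)|\le C|a-\tilde a|\tr S$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $p\in\conv\Omega$ let $\varphi(p)$ be the largest expectation of $\frac12\xi'F(a)SF(a)'\xi$ under a distribution of $y$ with mean $p$. The function $\varphi$ is concave and nonnegative, and $\varphi(\mu(a))=q(a,S)/2$. Let $u$ be a supergradient at the interior point $\mu(a)$. The supergradient inequality at $p=y$ gives the required inequality. If $u\ne0$, the same inequality at $p=\mu(a)-\rho u/|u|$ gives $\rho|u|\le q(a,S)/2$.

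(b) Let $P\in\PPP(a)$ and $v=\mu(\tilde a)-\mu(a)$. If $v=0$, put $\tilde P=P$. Otherwise take $Q$ with mean $\mu(\tilde a)+\rho v/|v|$ and put $\tilde P=(\rho P+|v|Q)/(\rho+|v|)$. Then $\tilde P\in\PPP(\tilde a)$ and $\|J_{\tilde P}(\tilde a)-J_P(a)\|\le C|a-\tilde a|$. The roles of $a$ and $\tilde a$ can be exchanged.
\end{proof}
In classification $\PPP(a)$ has a single element, and $u$ is found by affine interpolation of the quadratic at the vertices.

\subsection{Total cost of a sequence of signals}
Fix $x_1,\dots,x_T$. For $\theta\in\Theta$ and $b\ge1$ put
\begin{equation}\label{eq:B}
 A_t=x_t'H(x_t\theta)x_t,\qquad B_t=bI+\sum_{s=1}^tA_s,\qquad S_t=x_tB_t^{-1}x_t',
\end{equation}
and define
\[
 W^b_\theta=\frac12\sum_{t=1}^Tq(x_t\theta,S_t),\qquad W_\theta=W^1_\theta.
\]
The next lemma shows that this sum depends only mildly on $\theta$ and $b$.

\begin{lemma}\label{lem:W}
For every sequence of signals, all $\theta,\tilde\theta\in\Theta$ and all $b\ge1$:
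\begin{enumerate}
\item[(a)] $\sum_t\tr S_t\le C\ln T$ and $\sum_t\tr(x_tB_t^{-2}x_t')\le C/b$;
\item[(b)] $|W_\theta-W_{\tilde\theta}|\le C|\theta-\tilde\theta|\ln T$;
\item[(c)] $0\le W_\theta-W^b_\theta\le C\ln b+Cb^{-1}\ln T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Concavity of $\ln\det B$ and convexity of $\tr B^{-1}$ give
\begin{gather}
 \tr(B_t^{-1}A_t)\le\ln\det B_t-\ln\det B_{t-1}\le\tr(B_{t-1}^{-1}A_t),\label{eq:logdet}\\
 \tr(B_t^{-2}A_t)\le\tr B_{t-1}^{-1}-\tr B_t^{-1}.\notag
\end{gather}
Since $x_t'x_t\preceq CA_t$ and $\ln\det(B_T/b)\le C\ln T$, summation proves (a).

For (b) let $r=|\theta-\tilde\theta|$. We have $H(x\tilde\theta)\preceq(1+Cr)H(x\theta)$. So the matrix $S_t$ for $\theta$ is at most $1+Cr$ times that for $\tilde\theta$. Lemma~\ref{lem:subst}(b) and part (a) give $W_\theta\le W_{\tilde\theta}+Cr\ln T$, and the reverse inequality is symmetric.

For (c) let $\bar B_t\preceq B_t$ be the matrices for $b=1$. The first inequality follows from monotonicity of $q$. By subadditivity,
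\[
 W_\theta-W_\theta^b\le C\sum_t\tr\bigl((\bar B_t^{-1}-B_t^{-1})A_t\bigr).
\]
By \eqref{eq:logdet}, $\sum_t\tr(\bar B_t^{-1}A_t)\le\ln\det\bar B_T$. Since $B_t\preceq(1+C/b)B_{t-1}$, \eqref{eq:logdet} also gives
\[
 \sum_t\tr(B_t^{-1}A_t)\ge\frac{\ln\det(B_T/b)}{1+C/b}
 \ge\ln\det\bar B_T-n\ln b-\frac Cb\ln T.\qedhere
\]
\end{proof}

\subsection{Local and mixed forecasters}
Algorithm~\ref{alg:local} competes with the experts within distance $r\le r_0$ of a point $\theta_0\in\Theta$. The constants $c_1,c_2,r_0$ are fixed in the proof of Lemma~\ref{lem:local}. The vector $w_t$ and the matrix $M_t$ play the roles of the centre and the precision of the Gaussian weights. The centre is updated by a projected Newton step, as in \citet{Hazan2007}. The additional weights $\pi_t$ deal with the term $\xi'g$ in \eqref{eq:taylor}; for linear experts they are not needed.

\begin{algorithm}[ht]
\caption{Local forecaster with centre $\theta_0$ and radius $r$}\label{alg:local}
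\begin{algorithmic}
\STATE Put $U=\{\theta\in\Theta:|\theta-\theta_0|\le r\}$ and $w_1=\theta_0$. Let $\pi_0$ be uniform on $U$.
\STATE Use \eqref{eq:B} with $\theta=\theta_0$ and $b=r^{-2}$, and write $M_t=(1-c_1r)B_t$.
\FOR{$t=1,2,\dots$}
\STATE Read $x_t$. Put $a_t=x_tw_t$, $F_t=F(a_t)$ and $z_t(\theta)=x_t(\theta-w_t)$.
\STATE Put $g_t(\theta)=f(x_t\theta)-f(a_t)-F_tz_t(\theta)$ and $\bar g_t=\int g_t\,d\pi_{t-1}$.
\STATE Take $u_t$ from Lemma~\ref{lem:subst}(a) for $a_t$ and $\tilde S_t=x_tM_t^{-1}x_t'$.
\STATE Predict $\gamma_t=f(a_t)+u_t+\bar g_t$.
\STATE Read $y_t$. Put $\xi_t=y_t-\mu(a_t)$ and $h_t(\theta)=\xi_t'g_t(\theta)-c_2r|z_t(\theta)|^2$.
\STATE Let $w_{t+1}$ be the projection of $w_t+M_t^{-1}x_t'F_t'\xi_t$ onto $U$ in the norm given by $M_t$.
\STATE Let $\pi_t(d\theta)$ be proportional to $e^{h_t(\theta)/r}\pi_{t-1}(d\theta)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For each $j\ge1$ take the radius $r=2^{-j}r_0$ and an $r$-net of $\Theta$ with $N_j\le C2^{jn}$ points. Run a local forecaster from each point of the net, and give it prior weight $2^{-j}/N_j$. All local predictions lie in a fixed ball. On this ball $\nabla_\gamma\lambda$ is bounded and $\nabla^2\psi\succeq C^{-1}I$, so $e^{-\eta\lambda(y,\cdot)}$ is concave for some $\eta>0$ and all $y$.

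The \emph{mixed forecaster} outputs the exponentially weighted average of the local predictions, with learning rate $\eta$. By Jensen's inequality, its loss exceeds that of a local forecaster of prior weight $p$ by at most $\eta^{-1}\ln(1/p)$ \citep{Kivinen1999}. This learning rate affects only the remainder term of the regret.

\section{Theoretical bounds}\label{sec:bounds}
We show that on every sequence of signals the minimax regret is $\max_\theta W_\theta$, up to a term of order $\ln\ln T$.

\subsection{Upper bound}
\begin{lemma}\label{lem:local}
For suitable $c_1,c_2,r_0$, Algorithm~\ref{alg:local} satisfies
\[
 L_T\le L_T(\theta)+W_\theta+Cr\ln T+C
\]
for all $\theta\in U$ and all sequences of signals and outcomes.
\end{lemma}
\begin{proof}
We choose $c_2$ first, then $c_1$, and finally $r_0\le1$ with $c_1r_0\le1/2$. Thus the constants used in choosing $c_1$ and $c_2$ do not depend on them. Write $z=z_t(\theta)$ and $H_t=H(x_t\theta_0)$, and note that $|z|\le Cr$. Taylor's formula and \eqref{eq:taylor} give
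\begin{align*}
 \lambda(y_t,\gamma_t)-\lambda(y_t,f(a_t))&\le-\xi_t'(u_t+\bar g_t)+C|u_t|^2+C|\bar g_t|^2,\\
 \lambda(y_t,f(a_t))-\lambda(y_t,f(x_t\theta))&\le\xi_t'F_tz+\xi_t'g_t(\theta)-\tfrac12z'H_tz+Cr|z|^2.
\end{align*}
Let $D_t=\frac12(\theta-w_{t+1})'M_t(\theta-w_{t+1})$, so that $D_0\le1/2$. Projection onto $U$ does not increase the distance to $\theta$. Hence
\[
 \xi_t'F_tz\le D_{t-1}-D_t+\tfrac12(1-c_1r)z'H_tz+\tfrac12\xi_t'F_t\tilde S_tF_t'\xi_t.
\]
Combine these three inequalities with Lemma~\ref{lem:subst}(a). If $c_1$ is large enough in terms of $c_2$, we obtain
\begin{multline}\label{eq:step}
 \lambda(y_t,\gamma_t)-\lambda(y_t,f(x_t\theta))
 \le D_{t-1}-D_t+\tfrac12q(a_t,\tilde S_t)+C|u_t|^2\\
 +h_t(\theta)-\bigl(\xi_t'\bar g_t-C|\bar g_t|^2\bigr).
\end{multline}

We next bound the second line. Put
\[
 \zeta_t=r\ln\int e^{h_t/r}d\pi_{t-1},\qquad\sigma_t=\int|z_t|^2d\pi_{t-1}.
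\]
For $|s|\le1$ and $0\le p\le1$ we have $e^{s-p}\le1+s+s^2-p/6$. If $r_0$ is small, this applies to $s=\xi_t'g_t/r$ and $p=c_2|z_t|^2$ everywhere on $U$. Moreover $s^2\le C|z_t|^2$. Therefore
\[
 \zeta_t\le\xi_t'\bar g_t-r(c_2/6-C)\sigma_t.
\]
Also $|\bar g_t|^2\le C\sigma_t^2\le Cr\sigma_t$. So, for large $c_2$, the second line of \eqref{eq:step} is at most $h_t(\theta)-\zeta_t$.

The functions $h_t$ are $C$-Lipschitz on $U$. The set $\theta+(U-\theta)/T\subseteq U$ has diameter at most $2/T$ and $\pi_0$-measure $T^{-n}$. It follows that
\[
 \sum_t\zeta_t=r\ln\int e^{\sum_th_t/r}d\pi_0\ge\sum_th_t(\theta)-C-rn\ln T.
\]

Finally, $\tilde S_t=S_t/(1-c_1r)$ and $\tr S_t\le Cr^2$. By Lemma~\ref{lem:subst},
\[
 \tfrac12q(a_t,\tilde S_t)+C|u_t|^2\le\tfrac12q(x_t\theta_0,S_t)+Cr\tr S_t.
\]
Summing \eqref{eq:step} and using Lemma~\ref{lem:W}(a), we get $L_T-L_T(\theta)\le W^b_{\theta_0}+Cr\ln T+C$. Parts (b) and (c) of that lemma complete the proof.
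\end{proof}

\subsection{Lower bound}
For the lower bound, Reality keeps her own running estimate of $\theta$ and draws each outcome so that this estimate is correct on average. For the square loss without signals this idea goes back to \citet{Takimoto2000}; see also \citet{Abernethy2009}.

\begin{lemma}\label{lem:lower}
Let $r$ be small enough, and let $\Theta$ contain the ball of radius $2r$ about $\theta_0$. For every sequence of signals there is a random choice of outcomes under which every Learner has
\[
 \E R_T\ge W_{\theta_0}-Cr\ln T-C\ln(1/r).
\]
The choice of $y_t$ does not use the signals after step $t$.
\end{lemma}
\begin{proof}
Use \eqref{eq:B} with $\theta=\theta_0$ and $b=r^{-3}$; these matrices are not random. Start from $w_1=\theta_0$. At step $t$ put $a_t=x_tw_t$ and $F_t=F(a_t)$, and draw $y_t$ from a distribution in $\PPP(a_t)$ attaining $q(a_t,S_t)$. Let $\xi_t=y_t-\mu(a_t)$, let $\chi_t$ be the indicator of $|w_t-\theta_0|\le r$, and set
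\[
 \Delta_t=\chi_tB_t^{-1}x_t'F_t'\xi_t,\qquad w_{t+1}=w_t+\Delta_t.
\]
We have $|\Delta_t|\le C/b\le r$, so every $w_t$ lies within $2r$ of $\theta_0$ and belongs to $\Theta$.

Write $w=w_{T+1}$. The $\Delta_t$ are martingale differences, so Lemma~\ref{lem:W}(a) gives $\E|w-\theta_0|^2\le Cr^3$. The process stops once $\chi_t=0$. Hence $\Pr(\chi_t=0)\le\Pr(|w-\theta_0|>r)\le Cr$. By Lemma~\ref{lem:subst}(b),
\begin{equation}\label{eq:omega}
 \omega_t:=\E\,\Delta_t'B_t\Delta_t=\E\,\chi_tq(a_t,S_t)\ge q(x_t\theta_0,S_t)-Cr\tr S_t.
\end{equation}
We also have $\Delta_t'B_t\Delta_t\le C\tr S_t$ on every trajectory.

Given the past, the expected loss $\psi(\gamma)-\mu(a_t)'\gamma$ is smallest at $\gamma=f(a_t)$. Comparing Learner with the expert $w$, we get
\[
 \E R_T\ge\sum_t\E\bigl[\lambda(y_t,f(a_t))-\lambda(y_t,f(x_tw))\bigr].
\]
Put $N_t=\frac12x_t'\bigl(\sum_{i=1}^d\xi_{t,i}\nabla^2f_i(a_t)\bigr)x_t$. Expand $g$ to second order in \eqref{eq:taylor}. The expression in square brackets is then at least
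\[
 \xi_t'F_tx_t(w-w_t)+(w-w_t)'\bigl(N_t-\tfrac12(1+Cr)A_t\bigr)(w-w_t).
\]
Substitute $w-w_t=\sum_{s\ge t}\Delta_s$. The first term has expectation $\omega_t$. In the second, products of different increments have expectation zero, because $N_t$ is known after step $t$. Since $\sum_{t\le s}A_t\preceq B_s$,
\begin{equation}\label{eq:lower}
 \E R_T\ge\frac{1-Cr}2\sum_s\omega_s+\sum_s\E\,\Delta_s'\Bigl(\sum_{t\le s}N_t\Bigr)\Delta_s.
\end{equation}
The $N_t$ are also martingale differences. In the Frobenius norm, therefore,
\[
 \E\Bigl\|\sum_{t\le s}B_s^{-1/2}N_tB_s^{-1/2}\Bigr\|^2
 \le C\sum_{t\le s}\bigl(\tr x_tB_s^{-1}x_t'\bigr)^2
 \le\frac Cb\sum_{t\le s}\tr(B_s^{-1}A_t)\le\frac Cb.
\]
So the last sum in \eqref{eq:lower} is at least $-Cb^{-1/2}\sum_s\tr S_s\ge-Cr\ln T$. With \eqref{eq:omega} this gives $\E R_T\ge W^b_{\theta_0}-Cr\ln T$. It remains to apply Lemma~\ref{lem:W}(c).
\end{proof}

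\begin{theorem}\label{thm:sequence}
For all $T\ge3$, all sequences of signals and outcomes, and all $\theta\in\Theta$, the mixed forecaster satisfies
\[
 L_T\le L_T(\theta)+W_\theta+C\ln\ln T.
\]
Conversely, for every sequence of signals and every Learner, even one who knows the signals in advance, there are outcomes for which
\[
 R_T\ge\max_{\theta\in\Theta}W_\theta-C\ln\ln T.
\]
\end{theorem}
\begin{proof}
For the first statement use Lemma~\ref{lem:local} with a radius of order $1/\ln T$. Mixing costs at most $C\ln\ln T$ relative to a local forecaster of this radius.

For the second, let $r$ be a small constant multiple of $1/\ln T$. The set $\Theta$ is convex and contains a ball. So within distance $Cr$ of a maximizer of $W_\theta$ there is a point $\theta_0$ as in Lemma~\ref{lem:lower}. Apply that lemma and Lemma~\ref{lem:W}(b).
\end{proof}

For the logarithmic loss $J_P=H$, and $W_\theta$ equals the familiar $\frac12\ln\det B_T$ up to the same remainder. In general the remainder cannot be reduced. Indeed, take the loss $(y-\gamma)^2/2$, $\Omega=[-1,1]$, and constant experts in $[-\frac12,\frac12]$. Then $W_0=\frac12\ln T+O(1)$, while the strategy of \citet{Takimoto2000} has regret at most $\frac12(\ln T-\ln\ln T)+O(1)$.

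\section{Comparison of the three games}\label{sec:compare}

\subsection{Random signals}
A \emph{design} consists of a point $\theta\in\Theta$, finitely many signals $x^{(i)}\in\X$, and weights $\tau_i>0$. Its value is
\[
 \frac12\sum_i\tau_i\,q\bigl(x^{(i)}\theta,\,x^{(i)}B^{-1}x^{(i)\prime}\bigr),
 \qquad B=I+\sum_i\tau_i\,x^{(i)\prime}H(x^{(i)}\theta)x^{(i)}.
\]
Let $\kappa$ be the supremum of these values. It is finite because each value is at most $C\tr(B^{-1}(B-I))$. For large weights the value is half the trace of the inverse Hessian times the covariance of the gradient, the quantity familiar from Takeuchi's information criterion.

\begin{theorem}\label{thm:random}
$\Vrnd=(\kappa+o(1))\ln T$.
\end{theorem}
\begin{proof}
Fix $\theta$, take $b=1$, and write $W_\theta=\sum_tZ_t$, where $Z_t=\frac12q(x_t\theta,S_t)\in[0,C]$. Let $\mathcal F_t$ be generated by the multiset $\{x_1,\dots,x_t\}$ and by $x_{t+1},\dots,x_T$. It determines $B_t$ and $Z_{t+1},\dots,Z_T$. By exchangeability,
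\[
 \E[Z_t\mid\mathcal F_t]=\frac1{2t}\sum_{s\le t}q(x_s\theta,x_sB_t^{-1}x_s')\le\frac\kappa t.
\]
For $0<\alpha\le1$ we have $e^{\alpha Z_t}\le1+(\alpha+C\alpha^2)Z_t$. Conditioning on $\mathcal F_1,\mathcal F_2,\dots$ in turn gives
\[
 \ln\E e^{\alpha W_\theta}\le(\alpha+C\alpha^2)\kappa(1+\ln T).
\]
Take a $(1/\ln T)$-net of $\Theta$ with at most $(C\ln T)^n$ points. Jensen's inequality and Lemma~\ref{lem:W}(b) yield
\[
 \E\max_\theta W_\theta\le(1+C\alpha)\kappa(1+\ln T)+C\alpha^{-1}\ln\ln T.
\]
The upper bound follows from Theorem~\ref{thm:sequence} on taking $\alpha=(\ln T)^{-1/2}$.

For the lower bound take a design of value $v$. Put $\tau=\sum_i\tau_i$, and draw $x^{(i)}$ with probability $\tau_i/\tau$. For any $\varepsilon>0$, the law of large numbers shows that $B_t\preceq(1+\varepsilon)(t/\tau)B$ with probability tending to~$1$. Hence $\liminf_t t\,\E Z_t\ge v/(1+\varepsilon)$, and so $\E W_\theta\ge(v-o(1))\ln T$. Apply Theorem~\ref{thm:sequence} again.
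\end{proof}
The upper bound used only exchangeability. It therefore also holds for arbitrary signals presented in random order.

\subsection{Adversarial signals}
A direct use of the determinant bounds $W_\theta$ by about $n\kappa\ln T$. To remove the dependence on $n$, we split the parameter space greedily into layers of dimension at most $k$.

Fix $\theta$ and $\varepsilon>0$, and put $E_1=\R^n$. Suppose that the subspace $E_j$ has been defined. If all signals vanish on $E_j$, stop. Otherwise let
\[
 s_j=\sup\left\{\frac{v'x'J_P(x\theta)xv}{v'x'H(x\theta)xv}:\
 x\in\X,\ P\in\PPP(x\theta),\ v\in E_j,\ xv\ne0\right\}.
\]
Choose $x^{(j)},P_j,v_j$ for which the ratio is at least $s_j-\varepsilon$, and put $E_{j+1}=E_j\cap\ker x^{(j)}$. Each step lowers the dimension by at least $1$ and at most $\min(k,n)$. So the construction stops at some $E_{m+1}$ with $m\le n$.

\begin{lemma}\label{lem:greedy}
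We have $\sum_{j=1}^ms_j\le2\kappa+n\varepsilon$. Moreover, for every sequence of signals,
\[
 W_\theta\le\frac{\min(k,n)}2\Bigl(\sum_{j=1}^ms_j\Bigr)\ln(1+CT).
\]
\end{lemma}
\begin{proof}
Put $A^{(j)}=x^{(j)\prime}H(x^{(j)}\theta)x^{(j)}$ and $G^{(j)}=x^{(j)\prime}J_{P_j}(x^{(j)}\theta)x^{(j)}$. Consider the design with weights $\tau_j=\Lambda^{m+1-j}$, and let $\Lambda\to\infty$. Let $Y$ be the matrix with columns
\[
 \hat v_j=v_j\big/\sqrt{\tau_jv_j'A^{(j)}v_j}.
\]
Since $A^{(i)}v_j=0$ for $i<j$, we have $\hat v_j'B\hat v_j\to1$. For the same reason $\hat v_i'B\hat v_j=O(\sqrt{\tau_j/\tau_i})\to0$ for $i<j$. Consequently
\[
 B^{-1}\succeq Y(Y'BY)^{-1}Y'\succeq(1-o(1))\sum_j\hat v_j\hat v_j'.
\]
Twice the value of the design is thus at least $(1-o(1))\sum_j\tau_j\hat v_j'G^{(j)}\hat v_j$. The $j$-th summand is at least $s_j-\varepsilon$, which proves the first statement.

For the second, let the columns of $Q_j$ form an orthonormal basis of $E_j$, with each basis extending the next. For $B\succ0$ put
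\[
 \Pi_j(B)=Q_j(Q_j'BQ_j)^{-1}Q_j',\qquad
 \phi_j(B)=\ln\frac{\det(Q_j'BQ_j)}{\det(Q_{j+1}'BQ_{j+1})}.
\]
For the zero subspace we take $\Pi_j=0$ and the determinant equal to $1$. The function $\phi_j$ is the logarithm of the determinant of a Schur complement of order at most $\min(k,n)$. A Schur complement is an increasing and concave function of the matrix, so $\phi_j$ is increasing and concave. Also $\phi_j(I)=0$ and $\phi_j(B)\le\min(k,n)\ln\|B\|$ for $B\succeq I$. The gradient $\nabla\phi_j=\Pi_j-\Pi_{j+1}$ is positive semidefinite, and its range lies in $E_j$.

Take $b=1$ in \eqref{eq:B}. Let $G=x_t'J_P(x_t\theta)x_t$ with $P\in\PPP(x_t\theta)$. Then $v'Gv\le s_jv'A_tv$ for $v\in E_j$. Since $\Pi_1(B)=B^{-1}$ and $G\Pi_{m+1}(B)=0$,
\begin{align*}
 \tr(B_t^{-1}G)=\sum_{j=1}^m\tr\bigl(\nabla\phi_j(B_t)G\bigr)
 &\le\sum_{j=1}^ms_j\tr\bigl(\nabla\phi_j(B_t)A_t\bigr)\\
 &\le\sum_{j=1}^ms_j\bigl(\phi_j(B_t)-\phi_j(B_{t-1})\bigr).
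\end{align*}
Maximize over $P$, sum over $t$, and use $\|B_T\|\le1+CT$.
\end{proof}

\begin{theorem}\label{thm:order}
In every game satisfying (A1) and (A2),
\[
 \Vadv\le\min(k,n)\,\Vrnd+o(\ln T).
\]
For all $k\ge1$ and $\varepsilon>0$ there is a Brier game with $k+1$ classes, linear experts and $n=k$ in which, for all large $T$,
\[
 \Vadv\ge(k/2-\varepsilon)\,\Vrnd .
\]
\end{theorem}
\begin{proof}
Letting $\varepsilon\to0$ in Lemma~\ref{lem:greedy} gives $W_\theta\le\min(k,n)\kappa\ln(1+CT)$. The first statement follows by Theorems~\ref{thm:sequence} and~\ref{thm:random}.

For the second, fix a large integer $\Lambda$ and a small $\delta>0$. For $i=1,\dots,k$ let $D_i$ be the diagonal matrix with entries
\[
 D_i(j)=\begin{cases}\Lambda,&j<i,\\1,&j=i,\\1/\Lambda,&j>i.\end{cases}
\]
The signal $x^{(i)}$ is $D_i^{1/2}$ with rows $1$ and $i$ exchanged, and $\X$ consists of these $k$ signals. Let $f(a)=p^0+Fa$. Here $p^0$ is a probability vector, and $F$ maps $\R^k$ isometrically onto the vectors of $\R^{k+1}$ with zero sum. Its first column is $(1,-1,0,\dots,0)'/\sqrt2$. Then $H=I$ and $x^{(i)\prime}x^{(i)}=D_i$.

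Under the distribution $(\frac12,\frac12,0,\dots,0)$ we have $F'\Cov(y)F=\operatorname{diag}(\frac12,0,\dots,0)$. Take $p^0$ strictly positive and close to this distribution, and let $\Theta$ be a small ball about $0$. In this way we ensure that (A2) holds and that
\[
 \bigl\|J_P(a)-\operatorname{diag}(\tfrac12,0,\dots,0)\bigr\|\le\delta\qquad(a\in\AAA,\ P\in\PPP(a))
\]
in the operator norm. For diagonal $B$, the matrix $x^{(i)}B^{-1}x^{(i)\prime}$ is diagonal with first entry $1/B_{ii}$.

\emph{Random signals.} In a design, merge equal signals and let the indices run over those that occur. Its value is at most $\frac14\sum_i\ell_i+\delta k/2$, where
\[
 \ell_i=\frac{\tau_i}{\sum_j\tau_jD_j(i)}=\frac1{\sum_jm_{ij}},\qquad m_{ij}=\frac{\tau_jD_j(i)}{\tau_i}.
\]
Since $m_{ij}m_{ji}=1$,
\[
 \sum_i\ell_i=\sum_{i,j}m_{ij}\ell_i^2
 =\sum_{i,j}\frac{m_{ij}\ell_i^2+m_{ji}\ell_j^2}2\ge\Bigl(\sum_i\ell_i\Bigr)^2.
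\]
Thus $\sum_i\ell_i\le1$ and $\kappa\le\frac14+\delta k/2$.

\emph{Adversarial signals.} Let $\beta=1+k\Lambda^2$. In epoch $l=0,1,\dots$ Reality presents $x^{(1)},\dots,x^{(k)}$ in this order, repeating each $\Lambda\beta^l$ times. By induction, $B_t\preceq\beta^lI$ at the start of epoch $l$. At the $s$-th repetition of $x^{(i)}$ in this epoch, $(B_t)_{ii}\le i\beta^l+s$. The contribution of the epoch to $W_0$ is therefore at least
\[
 \Bigl(\frac14-\frac\delta2\Bigr)k\sum_{s=1}^{\Lambda\beta^l}\frac1{k\beta^l+s}
 \ge\Bigl(\frac14-\frac\delta2\Bigr)k\ln\frac\Lambda{k+1}.
\]
By time $T$, $\ln T/\ln\beta-O(1)$ epochs are complete. Theorem~\ref{thm:sequence} gives
\[
 \liminf_{T\to\infty}\frac{\Vadv}{\ln T}\ge\Bigl(\frac14-\frac\delta2\Bigr)k\,\frac{\ln(\Lambda/(k+1))}{\ln(1+k\Lambda^2)}.
\]
As $\Lambda\to\infty$ and $\delta\to0$, this bound tends to $k/8$, while the bound on $\kappa$ tends to $1/4$.
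\end{proof}

\subsection{Scalar outcomes}
Let $d=k=1$, so that signals are row vectors. Write $y_-=\min\Omega$ and $y_+=\max\Omega$, and put
\[
 c(a)=\frac{(y_+-\mu(a))(\mu(a)-y_-)}{\nabla^2\psi(f(a))},\qquad
 \kappa_1=\frac12\sup\sum_{j=1}^mc(x^{(j)}\theta).
\]
The supremum is over $\theta\in\Theta$ and linearly independent families $x^{(1)},\dots,x^{(m)}$ in $\X$.

We need the van Trees inequality \citep[see][]{Gill1995}. Suppose that a real parameter of a regular model has a smooth prior density on a compact interval, vanishing at the ends and with Fisher information $I_0$. If one observation has Fisher information at most $I_1$ on this interval, then every estimator based on $N$ independent observations has Bayes mean square error at least $1/(NI_1+I_0)$.

\begin{theorem}\label{thm:scalar}
If $d=1$, then each of $\Viid$, $\Vrnd$ and $\Vadv$ equals $(\kappa_1+o(1))\ln T$.
\end{theorem}
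\begin{proof}
The largest variance on $\Omega$ with mean $\mu$ is $(y_+-\mu)(\mu-y_-)$. So in Lemma~\ref{lem:greedy} we have $s_j\le c(x^{(j)}\theta)+\varepsilon$. The signals chosen there are linearly independent, because each is nonzero on the common kernel of its predecessors. Hence $W_\theta\le\kappa_1\ln(1+CT)$, and Theorem~\ref{thm:sequence} gives the upper bound on $\Vadv$.

For the lower bound on $\Viid$, fix an interior point $\theta_0$ of $\Theta$ and independent signals $x^{(1)},\dots,x^{(m)}$. Let $\sigma_j^2$ and $\psi_j$ be the numerator and the denominator of $c(x^{(j)}\theta_0)$. Let $K_j$ be the interval of radius $r$ about $\mu(x^{(j)}\theta_0)$. The derivative of $\mu$ does not vanish. So, for small $r$, every point of $K_1\times\dots\times K_m$ equals $(\mu(x^{(j)}\theta))_{j\le m}$ for some $\theta\in\Theta$.

Draw independent means $p_j\in K_j$ from priors as above, with a common finite information $I_0$. Given these means, generate i.i.d.\ pairs by choosing $j$ uniformly, presenting $x^{(j)}$, and drawing the outcome from $\{y_-,y_+\}$ with mean $p_j$. Some expert forecasts all the means correctly, and we compare Learner with this expert.

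On the signal $x^{(j)}$, clipping Learner's decision to the interval $(\nabla\psi)^{-1}(K_j)$ cannot increase his expected loss. After clipping, his expected excess loss is at least
\[
 (1-Cr)\,\E\,(\nabla\psi(\gamma_t)-p_j)^2/(2\psi_j).
\]
One outcome for $x^{(j)}$ carries information at most $(1+Cr)/\sigma_j^2$ about $p_j$. Given the signals, the other outcomes are independent of $p_j$ and of the outcomes for $x^{(j)}$. Apply the van Trees inequality conditionally on the signals and those other outcomes. Then apply Jensen's inequality to the number of earlier occurrences of $x^{(j)}$, whose mean is $(t-1)/m$. We obtain
\[
 \Viid\ge\sum_{t=1}^T\sum_{j=1}^m\frac{1-Cr}{2m\psi_j}
 \left(\frac{(t-1)(1+Cr)}{m\sigma_j^2}+I_0\right)^{-1}.
\]
Divide by $\ln T$, let $T\to\infty$, and then let $r\to0$. This gives
\[
 \liminf_{T\to\infty}\Viid/\ln T\ge\tfrac12\sum_jc(x^{(j)}\theta_0).
\]
Since $c$ is continuous, interior points $\theta_0$ suffice to approach $\kappa_1$.
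\end{proof}

For example, the exponential loss $e^{-yx\theta}$ with $y=\pm1$ corresponds to $\psi(\gamma)=\sqrt{1+\gamma^2}$ and $f(a)=\sinh a$. Here $c(a)=\cosh a$. For $|x|\le1$ and $|\theta|\le R$, all three values are asymptotic to $\frac n2\cosh(R)\ln T$.

\subsection{Three classes}
Theorem~\ref{thm:scalar} fails for $d=2$, even without signals. On i.i.d.\ data a rare class can identify the best expert much more precisely than least squares does. If this inference is misleading, then no expert is correct, and Learner can recover his losses by outperforming them all.

\begin{theorem}\label{thm:three}
Let $0<\delta\le1/8$. In the Brier game with three classes, $\X=\{1\}$, and experts
\[
 f(\theta)=(\tfrac12-\theta,\tfrac12,\theta),\qquad\theta\in\Theta=[\delta,2\delta],
\]
we have
\[
 \Viid\le4\delta\ln T+O(\ln\ln T),\qquad\Vrnd=\Vadv\ge(1/16-o(1))\ln T.
\]
\end{theorem}
\begin{proof}
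Here $H=2$ and $J_P(\theta)=\frac12-(\frac12-2\theta)^2\ge\frac14$. So $\kappa\ge1/16$, and Theorem~\ref{thm:random} gives the lower bound.

Let the outcomes be i.i.d.\ with distribution $p$, and let $\hat p_t$ be the vector of frequencies after $t$ steps. Let $\Delta\le\sqrt2$ be the distance from $p$ to $f(\Theta)$, attained at $f(\theta_p)$. A prediction $\gamma$ has expected excess loss $|\gamma-p|^2/2$ over the prediction $p$.

For $s\in\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$ consider the following strategy. Its first prediction is $f(\delta)$. After $t$ steps, $1\le t\le s$, it predicts $f(\hat\theta_t)$, where $\hat\theta_t$ is $\hat p_{t,3}$ clipped to $\Theta$. After $t>s$ steps it predicts $\hat p_t$. Learner mixes these strategies at a cost of $O(\ln\ln T)$. It therefore suffices to analyse the least $s\ge\min(T,\Delta^{-2})$, which satisfies $s\le2\min(T,\Delta^{-2})$.

Since $|p_3-\theta_p|\le\Delta$, we have $p_3\le2\delta+\Delta$ and
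\[
 |f(\hat\theta_t)-p|\le\sqrt2\,|\hat p_{t,3}-p_3|+(1+\sqrt2)\Delta.
\]
Also $\E|\hat p_t-p|^2\le1/t$. The expected cumulative excess loss over $p$ is thus at most
\[
 1+\sum_{t=1}^s\Bigl(\frac{4\delta+2\Delta}t+6\Delta^2\Bigr)+\sum_{s<t<T}\frac1{2t}
 \le4\delta\ln T+\sqrt T\Delta+O(1).
\]
Here we used that $s\Delta^2$ and $\Delta\ln s$ are bounded, and that the last sum is either empty or at most $\frac12\ln(T\Delta^2)$.

The cumulative excess loss of any expert $\theta$ over $p$ is
\[
 \frac T2\bigl(|f(\theta)-\hat p_T|^2-|p-\hat p_T|^2\bigr)\ge\frac{T\Delta^2}4-T|p-\hat p_T|^2.
\]
The right-hand side does not depend on $\theta$, and its expectation is at least $T\Delta^2/4-1$. Since $\sqrt T\Delta-T\Delta^2/4\le1$, the chosen strategy has expected regret at most $4\delta\ln T+O(1)$, uniformly in $p$.
\end{proof}

\section{Kernelization}\label{sec:kernel}
Theorem~\ref{thm:order} suggests that with infinitely many output components, adversarial signals can change the order of growth of the regret. We confirm this for least squares.

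Let the decision space be $\ell_2$, let $\Omega$ and $\Theta$ be its unit ball, and let $\lambda(y,\gamma)=|y-\gamma|^2/2$. The signal $x^{(i)}$, $i\ge1$, is the projection onto the first $i$ coordinates, and expert $\theta$ predicts $x^{(i)}\theta$. These experts form the unit ball of the reproducing kernel Hilbert space with operator-valued kernel $K(i,j)=x^{(\min(i,j))}$. The nested signals imitate the thresholds that separate online from batch classification \citep[cf.][]{Littlestone1988}.

\begin{theorem}\label{thm:kernel}
In this game
\[
 \Vrnd\le\tfrac12+\tfrac12(1+\ln T)^2,\qquad\Vadv\ge\tfrac12\sqrt T-\tfrac14.
\]
\end{theorem}
\begin{proof}
We use the vector form of the forecaster of \citet{Vovk2001} and \citet{Azoury2001}. Put $B_t=I+\sum_{s\le t}x_s'x_s$ and $v_t=\sum_{s\le t}x_s'y_s$, and predict $\gamma_t=x_tB_t^{-1}v_{t-1}$. Let
\[
 \Phi_t=\min_{\theta\in\ell_2}\bigl(|\theta|^2+2L_t(\theta)\bigr)=\sum_{s\le t}|y_s|^2-v_t'B_t^{-1}v_t.
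\]
With $u=(B_{t-1}^{-1}-B_t^{-1})v_{t-1}$, direct expansion gives
\[
 |y_t-\gamma_t|^2-(\Phi_t-\Phi_{t-1})=y_t'x_tB_t^{-1}x_t'y_t-u'B_{t-1}u.
\]
Hence $2R_T\le1+\sum_t\|x_tB_t^{-1}x_t'\|$. If $x_t=x^{(i_t)}$, the $t$-th operator norm equals $1/(1+\#\{s\le t:i_s\ge i_t\})$. By exchangeability its expectation is at most
\[
 \frac1t\sum_{j=1}^t\frac1{1+j}\le\frac{1+\ln T}t.
\]
Summation proves the first bound.

For the second, let $e_1,e_2,\dots$ be the coordinate vectors, let $\sigma_1,\dots,\sigma_T$ be independent fair signs, and put $\alpha=1/\sqrt{2T}$. Reality plays $x_t=x^{(t)}$ and
\[
 y_t=\alpha\sum_{s<t}\sigma_se_s+\sigma_te_t/\sqrt2\in\Omega.
\]
Learner's expected loss is at least $T/4$. The expert $\alpha\sum_{s\le T}\sigma_se_s\in\Theta$ loses
\[
 \frac T2\Bigl(\frac1{\sqrt2}-\alpha\Bigr)^2=\frac T4-\frac{\sqrt T}2+\frac14.\qedhere
\]
\end{proof}
Online gradient descent has regret $O(\sqrt T)$ for all signals of operator norm at most~$1$ \citep{Zinkevich2003}. So the adversarial regret in this example has the largest possible order.

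\section{Discussion}\label{sec:discussion}
Under (A1) and (A2), the agreement between stochastic and adversarial regret is a general law for scalar outcomes. From three classes onwards, no constant factor relates the two in general. Adversarial outcomes and adversarial signals each contribute to the gap, and only the second contribution is controlled by the dimension of the predictions.

Most earlier sharp results concern particular losses. For the logarithmic loss see \citet{Rissanen1996} and, for generalized linear experts, \citet{Drmota2026}. For square losses see \citet{Vovk2001}, \citet{Takimoto2000} and \citet{Koolen2014}. In their own settings several of these results are more precise than Theorem~\ref{thm:sequence}. The closest result for general losses is due to \citet{Yamanishi1999}. Under additional conditions he obtains the leading term $\frac n{2c}\ln T$, with $c$ depending on the loss. Our results show that in general the coefficient also depends on the experts, on the signals, and on the order in which the signals arrive.

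\citet{Abernethy2009} compare the minimax regret with the regret of a Learner who \emph{knows} the i.i.d.\ distribution. For the square loss the latter is bounded, so their gap is different from ours. \citet{Frongillo2026} show that, for any proper loss on $K$ classes and without signals, this quantity determines the minimax regret within a factor of order $K\log T$. Their class of losses is wider than ours, but a factor of this size cannot distinguish our three games. The symmetry argument in Theorem~\ref{thm:random} is of the leave-one-out type used by \citet{Forster2002}. The change from a small model to a large one in Theorem~\ref{thm:three} resembles the switching method of \citet{vanErven2012}.

We have not closed the factor of $2$ in Theorem~\ref{thm:order}, and we have not found a general formula for the coefficient of $\Viid$ when $d\ge2$. Experts that reach the boundary of $\conv\Omega$ are not covered. Finally, the mixed forecaster uses on the order of $(\ln T)^n$ local forecasters at the scale relevant to horizon $T$. It would be useful to attain the same bound in time polynomial in $n$.

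\end{document}
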